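\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\title{Two Random Rounds Against $n/\log n$ Deterministic Ones:\\ A Near-Maximal Separation in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A masked diffusion sampler picks its positions at random, so its output law is an average over schedules. We show that this averaging can save almost all of the rounds. For every $\varepsilon>0$ and all large even $n$, there is a full-support law on $\{0,1\}^n$ that is sampled to forward KL $\varepsilon$ by two rounds of exact conditional marginals: a uniformly random half, then the rest. On the same target every deterministic decoder needs $\Omega_\varepsilon(n/\log n)$ rounds, even if it adapts to the sampled values and uses arbitrary product kernels. The largest earlier gap against adaptive decoders known to us is $\log\log n$ versus $(\log n)^2$. Mixing our target with the uniform law removes the advantage: every causal randomized policy then needs $\Omega_\varepsilon(n/(\log n)^2)$ rounds. The worst case over binary targets is therefore $n^{1-o(1)}$ with or without randomization. A polynomial gap already appears on a random codebook with independent bit noise. Over a polynomial alphabet we obtain four rounds against $\Omega(n)$, and this gap persists for every learned predictor with small enough inverse-polynomial excess loss.
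\end{abstract}

\section{Introduction}\label{sec:intro}

A masked diffusion model writes a string in rounds. In each round it selects a block of unfilled positions and samples each of them, independently, from its conditional marginal. Blocks of size one reproduce the target, and larger blocks trade accuracy for speed. The standard sampler, \emph{random unmasking}, fixes the block sizes and assigns positions to blocks uniformly at random.

\paragraph{The error analysed and the error made.} Write $q_U$ for the output law under an ordered partition $U$ of the positions. Most analyses bound $H=\E_U\KL(p\|q_U)$ \citep{chen2026,lavenant2025}. The error of the law that is actually sampled is $F=\KL(p\|\E_Uq_U)\le H$. \citet{wu2026} showed that the choice of criterion changes the order of the round count. On balanced binary strings, random unmasking makes $F$ small in about $\log\log n$ rounds, while making $H$ small takes order $(\log n)^2$. Every deterministic adaptive rule also needs order $(\log n)^2$ there \citep{wen2026}.

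That gap is polylogarithmic. It leaves open whether, up to logarithms, random unmasking is ever faster than the best deterministic rule. If it were not, deterministic lower bounds would essentially apply to the sampler in use. We ask how large the gap can be.

\paragraph{A three-bit example.} Choose $000$ or $111$ and flip one random bit. The result is uniform on the six nonconstant strings. Fill positions $1$ and $2$ together, and then position $3$. The strings $001$ and $110$ get probability $\frac14$ each and the other four get $\frac18$, so $H=\frac13\ln\frac{32}{27}$. If the last position is chosen at random, every nonconstant string gets $\frac16$ and $F=0$. The first round follows the wrong law, but the second completes it, and the random positions spread the distortion evenly. Our main target makes this happen with a first block of $n/2$ bits.

\paragraph{The answer.} Call the two-round sampler that fills a uniformly random half and then the rest \emph{random halving}. For each fixed $\varepsilon>0$ we construct a full-support binary target on which
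\[
\text{random halving has }F\le\varepsilon,\qquad\text{every deterministic decoder needs }\Omega_\varepsilon(n/\log n)\text{ rounds}
\]
(Theorem~\ref{thm:sep}). One round leaves nothing to randomize and $n$ rounds always suffice, so this is the largest possible separation up to the logarithm. The schedule law of the fast sampler uses no information about the target. The lower bound also holds in total variation and for the criterion $H$.

Randomization does not always help. On a nearby full-support target, every causal randomized policy needs nearly linearly many rounds (Theorem~\ref{thm:conv}). Table~\ref{tab:main} also lists two extensions, one to a target with no tuned layer structure and one to learned conditionals.

\begin{table}[t]
\caption{Rounds (hard cap) at a fixed KL tolerance. The upper bounds in the second column use uniformly random positions. The first row is due to \citet{wu2026} and \citet{wen2026}.}\label{tab:main}
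\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
target & randomized & deterministic adaptive & where\\
\midrule
balanced slice & $\log_2\log_2n+O(1)$ & $\Theta((\log n)^2)$ & prior work\\
\midrule
layered codebook & $2$ & $\Omega(n/\log n)$ & Thm.~\ref{thm:sep}\\
layered codebook mixed with uniform & $\Omega(n/(\log n)^2)$ & $\Omega(n/(\log n)^2)$ & Thm.~\ref{thm:conv}\\
codebook with independent noise & $2$ & $\Omega(n^{1/4}/(\log n)^4)$ & Thm.~\ref{thm:noisy}\\
marked Reed--Solomon code (nonbinary) & $\le4$ & $\Theta(n)$ & Thm.~\ref{thm:robust}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} We follow the model of \citet{wu2026}, whose converses for causal randomized policies on binary targets are doubly logarithmic. \citet{wen2026} determine the depth of deterministic adaptive rules on several families. In particular, their Theorem~18 gives order $n/\log n$ for a binary codebook mixture. Thus neither the order of our deterministic bound nor the use of codebooks to obtain it is new. What is new is that a target this hard can be sampled by two rounds of random unmasking, and that a nearly linear bound can hold against randomized policies, which their depth bounds exclude (their Remark~6). A linear cap for randomized policies follows from these two papers for permutations, whose alphabet has size $n$.

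\citet{li2026a} prove that a mixture of schedules designed for the target can be much more accurate than every deterministic decoder of the same fixed depth. They ask what happens when the number of rounds grows with the dimension. The first version of their paper also separates a three-round mixture from $\Omega(n/\log n)$ rounds of \emph{fixed} schedules. On that family a deterministic adaptive rule is exact in three rounds and uniformly random positions fail (see the account in \citealp{wu2026}). \citet{li2026b} describe the effect of mixing near product laws.

Codes of unknown rate give query lower bounds for unknown targets in \citet{chen2026} and \citet{chenwang2026}, and the latter identify the $O(\log n)$ critical window of a random codebook. Our targets are known to the decoder. The first round of our sampler uses the covering property of random codes \citep{shannon1959,cuff2013}. Choosing the first layer that succeeds, with tuned success rates, is in the spirit of the rejection sampler of \citet{harsha2010}.

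\section{Model}\label{sec:model}

\paragraph{Rounds.} A target is a law $p$ on $\Sigma^n$, with $\Sigma=\{0,1\}$ except in Section~\ref{sec:robust}. A \emph{state} $\sigma=(S,x_S)$ lists the committed positions and their values. A round chooses a nonempty block $B$ outside $S$, draws each $x_i$, $i\in B$, independently from $p(X_i=\cdot\mid\sigma)$, and commits the draws. At states of zero target probability the draws are arbitrary. We write $\sigma v$ for the extension of $\sigma$ by block values $v$.

\paragraph{Schedules, policies and decoders.} A \emph{schedule} fixes all blocks in advance. A \emph{deterministic policy} chooses each block from the history. A \emph{deterministic decoder} may in addition replace the exact marginals by any product law that depends on the history. Following a decoder along a string $x$ gives a unique sequence of blocks, whose number is $R(x)$. A \emph{causal randomized policy} draws an independent seed, which selects a deterministic policy; $\tau$ denotes its number of executed rounds. All of these may depend on $p$ in any way. Empty rounds only add cost and are omitted.

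\paragraph{Criteria and costs.} Divergences are in nats. Let $L_H(p,\varepsilon)$ and $L_F(p,\varepsilon)$ be the least mean lengths of a random schedule with $H\le\varepsilon$ and with $F\le\varepsilon$. The \emph{serial depth} $D_\varepsilon(p)$ is the least $\E_pR$ of a deterministic policy whose output law $q$ has $\KL(p\|q)\le\varepsilon$. Throughout, $n$ is sufficiently large, $T\ge1$ is an integer, and $c,C$ are positive constants that may change from line to line.

\paragraph{Codebook mixtures.} Our binary targets share one form. Each index $y$ in a finite set has a weight $a_y$, an exchangeable noise law $N_y$ on $\{0,1\}^n$, and a \emph{centre} $z_y$. The weights sum to one. The centres are independent uniform strings, drawn once and then fixed. A target sample is $X=z_Y\oplus\xi$, with $Y\sim a$ and $\xi\sim N_Y$. The \emph{contribution} of $y$ at $\sigma=(S,x_S)$ is
\[
c_y(\sigma)=2^{|S|}\Pr(Y=y,\ X_S=x_S),\qquad M(\sigma)=\sum_yc_y(\sigma)=2^{|S|}p(x_S).
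\]
The posterior of $y$ is $c_y/M$, and $c_y$ depends on no centre other than $z_y$. The law of the true index's contribution $\Gamma_s=c_Y(S,X_S)$ depends only on $s=|S|$, and not on the centres. Put $\theta=n^{-20}$. Call $y$ \emph{light} at $\sigma$ if $c_y(\sigma)<\theta$, \emph{heavy} if $c_y(\sigma)>1/\theta$, and \emph{critical} otherwise. Define
\[
\beta=\max_s\Pr(\theta\le\Gamma_s\le1/\theta),\qquad\delta=\Pr(\Gamma_0\ge\theta\ \text{ or }\ \Gamma_n\le1/\theta).
\]
The next lemma expresses two facts. A deterministic decoder must end some round while the true index is critical, and it cannot predict when that will be.

\begin{lemma}[deterministic decoders; Appendix~\ref{app:det}]\label{lem:det}
With probability $1-o(1)$ over the centres, every deterministic decoder, with output law $q$, satisfies for every $T$
\[
\TV(p,q)\ge\Pr\nolimits_p(R\le T)-2T\beta-\delta-2/n.
\]
\end{lemma}

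\section{The layered codebook: separation and a converse}\label{sec:main}

\paragraph{The target.} Let $n=2b$ and $n^{-1/4}\le\kappa\le1/100$. Put $W=\lfloor\kappa n\rfloor$ and $W'=W+\lceil\kappa W\rceil$. For $1\le w\le W$, \emph{layer} $w$ consists of
\[
K_w=\Big\lfloor h_w2^b\big/\tbinom bw\Big\rfloor\ \text{ centres},\qquad h_w=\frac1{W'-w}.
\]
The law $p_0$ chooses a uniform layer $w$ and a uniform centre in it, and flips a uniform set of exactly $w$ bits. Let $V=\supp p_0$ and $p_\eta=(1-\eta)p_0+\eta\,\mathrm{Unif}(\{0,1\}^n)$.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ such that, with probability $1-o(1)$ over the centres, the full-support target $p=p_{4^{-n}}$ has the following properties.
\begin{enumerate}
\item[(a)] Random halving has $F\le C\kappa$.
\item[(b)] Every deterministic decoder, with output law $q$, satisfies for every $T$
\[
\TV(p,q)\ge\Pr\nolimits_p(R\le T)-\frac{CT\ln n}{\kappa n}.
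\]
\item[(c)] For fixed $\varepsilon>0$ and a small enough constant $\kappa=\kappa(\varepsilon)$, we have $L_F(p,\varepsilon)\le2$, whereas $D_\varepsilon(p)$ and $L_H(p,\varepsilon)$ are both $\Omega_\varepsilon(n/\log n)$.
\end{enumerate}
\end{theorem}

For example, at $\kappa=1/\ln n$ the error of random halving tends to zero. At the same time, every deterministic decoder with $o(n/(\ln n)^2)$ rounds has total variation error tending to one.

\paragraph{Why two random rounds suffice.} The initial marginals are almost fair, so the first round writes nearly uniform bits on a random half $S$. Layer $w$ can explain these bits only if one of its centres is within distance $w$ of them on $S$. This has probability about $h_w$. The distance is then usually exactly $w$, because a small Hamming ball is mostly boundary. Such a centre has spent all of its flips inside $S$, so it predicts the other half with certainty. Its contribution is roughly $2^{-w}$, the chance that all flips fall in $S$. Hence the lowest layer with an explanation dominates the posterior, and the second round copies its centre.

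The rates $h_w$ are approximately the hazard rates of a uniform variable, so the winning layer is almost uniform. One fixed $S$ produces only flip sets contained in $S$, which form a tiny part of the target. A uniform $S$ makes the flip set uniform. Appendix~\ref{app:two} turns this description into a pointwise lower bound on the output law.

\paragraph{Why deterministic decoders are slow.} Along a target sample, the flips are spread over all positions. The true centre then becomes identifiable at a time that depends on its layer, and these times cover a range of order $\kappa n$. Parts (b) and (c) follow from Lemma~\ref{lem:det} and the next estimate.

\begin{lemma}[spread; Appendix~\ref{app:spread}]\label{lem:spread}
For $p_0$, every index has $a_y\le2^{-0.4n}$. At a state with $|S|\ge0.6n$, every nonzero contribution is at least $2^{0.08n}$. For $s<0.6n$ and every $\gamma>0$,
\[
\Pr(\gamma\le\Gamma_s\le\gamma n^{40})\le C\ln n/(\kappa n).
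\]
\end{lemma}

\paragraph{A converse for randomized policies.} Random halving succeeds because nothing explains uniform bits better than a nearby centre. A uniform component of moderate weight supplies a better explanation. It then defeats every fast policy, whatever its use of randomness and adaptivity.

\begin{theorem}\label{thm:conv}
With probability $1-o(1)$ over the centres, the following holds for all $\eta\in[1/n,1)$ and all $T$. Every causal randomized policy for $p_\eta$, with output law $Q$, satisfies
\[
Q(V)\le\Pr(\tau>T)+\frac{CT(\ln n)^2}{\eta\kappa n},\qquad\text{whereas}\qquad p_\eta(V)\ge1-\eta.
\]
In particular, for fixed $\kappa$ and $\varepsilon$, the condition $\KL(p_{1/2}\|Q)\le\varepsilon$ forces $\E\tau=\Omega_{\kappa,\varepsilon}(n/(\log n)^2)$.
\end{theorem}

The proof (Appendix~\ref{app:conv}) follows a concave potential of the contributions along the sampler's own run. While the potential is small, the marginals are nearly fair and each round adds $O(\ln n/(\kappa n))$ to it in expectation. An output in $V$ requires the potential to become large. The test set $V$ is the same for every seed, so the bound survives mixing.

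Take $\kappa=\eta=1/\ln n$ in the two theorems. This gives two targets at total variation distance at most $1/\ln n$. One is sampled in two rounds with vanishing error. On the other, every policy with $o(n/(\ln n)^4)$ rounds has total variation error tending to one.

\section{Beyond the layers: two extensions}\label{sec:beyond}

Theorem~\ref{thm:sep} uses tuned layer sizes, exact flip counts, and exact conditionals at unusual states. The first extension removes the first two features. The second removes the last.

\subsection{Independent noise: the first block is absorbed}\label{sec:noisy}

Fix $\nu\in(0,\frac12)$ and let $k=\lfloor\sqrt n/(\ln n)^6\rfloor$. Let $p$ choose one of $2^k$ random centres uniformly and flip each bit independently with probability $\nu$. This is a smoothed empirical measure, and all of its conditional marginals lie in $[\nu,1-\nu]$.

\begin{theorem}[Appendix~\ref{app:noisy}]\label{thm:noisy}
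With probability $1-o(1)$ over the centres, and with $C$ depending on $\nu$:
\begin{enumerate}
\item[(a)] random unmasking with block sizes $(b,n-b)$, where $b=\lfloor\sqrt n/(\ln n)^2\rfloor$, has $F\le C/\ln n$;
\item[(b)] every deterministic decoder has $\TV(p,q)\ge\Pr_p(R\le T)-CT(\ln n)^4/n^{1/4}$ for every $T$.
\end{enumerate}
\end{theorem}

After a nearly uniform first block, the posterior concentrates on the nearest centre. The second round copies that centre with fresh noise. The first block contains too many flips, but the excess is $o(\sqrt n)$ and lies at random positions. It is hidden by the ordinary fluctuations of the noise.

\subsection{Learned conditionals: four rounds against linearly many}\label{sec:robust}

Let $n=mb$ with integers $m\ge4$ and $b\ge2$. Let $\Fq$ be a finite field with $|\Fq|\ge n^4$, fix distinct points $\alpha_1,\dots,\alpha_n\in\Fq$, and put $\Sigma=\Fq^2$ and $k(j)=2b+(j\bmod b)$. Draw a uniform \emph{mark} $J\in[n]$. Given $J$, draw independently a uniform $\chi\in\Fq\setminus\{0\}$, a uniform polynomial $f$ of degree less than $b-1$, and a uniform polynomial $g$ of degree less than $k(J)$. The target is the law of
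\[
X_i=\big(f(\alpha_i)+\chi\one\{i=J\},\ g(\alpha_i)\big),\qquad i\in[n].
\]

The sampler visits the positions in a uniformly random order. It commits $b$ positions, and then one more. It then looks for a unique committed position $j$ whose deletion leaves the first symbols on a polynomial of degree less than $b-1$. If there is one, it brings the number of committed positions to $k(j)$ in a third round. A last round commits the rest.

A \emph{head} $\hat h$ supplies a law $\hat h_i(\sigma)$ in place of each exact marginal. Its excess over the optimal masked training loss is
\[
A(\hat h)=\E\,\KL\big(p(X_i=\cdot\mid X_S)\,\big\|\,\hat h_i(S,X_S)\big).
\]
Here $X\sim p$, the size of $S$ is uniform on $\{0,\dots,n-1\}$, $S$ is uniform given its size, and $i$ is uniform outside $S$.

\begin{theorem}[Appendix~\ref{app:robust}]\label{thm:robust}
(a) Run with any head $\hat h$, this sampler uses at most four rounds, and its output law satisfies $\KL(p\|\hat Q)\le2n^{-4}+mn^2A(\hat h)$.
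(b) Every deterministic decoder has, for every $T$,
\[
\TV(p,q)\ge\Pr\nolimits_p(R\le T)-3/m-mT/n-2/n.
\]
\end{theorem}

For fixed $\varepsilon$ and a constant $m\ge12e^{\varepsilon}$, deterministic decoders therefore need $\Omega_\varepsilon(n)$ rounds, whichever head they use. Four randomized rounds suffice as soon as $A(\hat h)=o(n^{-2})$. The first block violates a parity check and so places the mark inside itself. Because the block is random, the mark is still uniform, and the sampler learns $k(J)$ in time to use it. A decoder following a target sample usually meets the mark too late.

\section{Scope, limits and what the separation shows}\label{sec:scope}

The quantities $L_H$ and $D_\varepsilon$ can be nearly maximal while the standard sampler needs two rounds. A general lower bound for that sampler must therefore use other information about the target. Theorem~\ref{thm:conv} shows that there is also no general polynomial speedup from randomization.

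The results are asymptotic and count rounds only. The binary targets are random objects with superpolynomial descriptions, and we claim no practical speedup. Theorems~\ref{thm:sep}(a) and~\ref{thm:noisy}(a) carry no guarantee for learned heads. Theorem~\ref{thm:robust} does, but it needs a polynomial alphabet and one block size that depends on the sampled values. Theorem~\ref{thm:conv} concerns exact marginals only. We leave open the logarithmic factors in Theorems~\ref{thm:sep} and~\ref{thm:conv}. We also leave open whether a constant-versus-polynomial gap can tolerate prediction error when positions are uniform and all block sizes are fixed.

\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

The decoder knows the centres, so we need estimates that hold for all of its possible choices at once. Write $\E_z$ for the average over the centres. We use three tools.

\emph{(A1) Size bias.} For a fixed state with $|S|=s$ and any function $g\ge0$,
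\[
\E_z\sum_yc_y(\sigma)\,g(c_y(\sigma))=\E\,g(\Gamma_s).
\]
Indeed, $x_S\oplus z_{y,S}$ is uniform, and the factor $c_y$ converts its law to $a_y$ times the noise law on $S$.

\emph{(A2) Sums of small terms.} If $Z_y\in[0,3\theta]$ are independent, then $\E e^{Z_y/(3\theta)}\le\exp(2\E Z_y/(3\theta))$. Hence
\[
\Pr\Big(\sum_yZ_y>2\sum_y\E Z_y+n^{-15}\Big)\le e^{-n^5/3}.
\]

\emph{(A3) A grid of product laws.} Given a product law $\Pi$, replace each Bernoulli parameter $t$ by $\lceil tn\rceil/(n+1)$, obtaining $\Pi'$. Each parameter moves by at most $1/n$, and each one-bit probability retains at least a fraction $n/(n+1)$ of its value. So $\Pi\le e\Pi'$ pointwise. There are at most $(6(n+2))^n$ triples $(\sigma,B,\Pi')$, so with probability $1-o(1)$ a bounded number of estimates of type (A2) hold for every triple.

\emph{Step 1 (uniform estimates).} Let $P_y(\cdot\mid\sigma)$ be the law of $X_B$ given $Y=y$ and $\sigma$. It satisfies $c_y(\sigma)P_y(v\mid\sigma)=2^{-|B|}c_y(\sigma v)$. With probability $1-o(1)$, the following hold for every triple, where the sums run over the indices that are light at $\sigma$:
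\begin{align}
\textstyle\sum c_y(\sigma)&\le3,\label{eq:t1}\\
\textstyle\sum c_y(\sigma)\,P_y\big(y\text{ is critical at }\sigma X_B\mid\sigma\big)&\le2\beta+n^{-15},\label{eq:t2}\\
\textstyle\sum c_y(\sigma)\,P_y\big(\Pi'(X_B)>n^32^{-|B|}\mid\sigma\big)&\le3n^{-3}.\label{eq:t3}
\end{align}
To see this, include the indicator of lightness in each term. The terms are then independent and at most $\theta$. By (A1), applied at $\sigma$ or at the states $\sigma v$, the three sums have means at most $1$, $\beta$ and $n^{-3}$. The last bound uses that at most a fraction $n^{-3}$ of the values $v$ have $\Pi'(v)>n^32^{-|B|}$. Now apply (A2).

\emph{Step 2 (the critical range is skipped).} Fix such centres and a decoder. We may assume $T\le n$. Follow the decoder along $X\sim p$, with states $\sigma_t$, blocks $B_t$ and product laws $\Pi_t$. The possible starting states of round $t$ define disjoint subcubes. Summing over them therefore gives $\sum2^{-|S|}\le1$ and $\sum2^{-|S|}M(\sigma)\le1$. Also $\Pr(\sigma_{t-1}=\sigma,Y=y)=2^{-|S|}c_y(\sigma)$.

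Consider the event that round $t$ occurs and $Y$ is light at $\sigma_{t-1}$. By \eqref{eq:t1}--\eqref{eq:t3} and (A3), its intersections with the events
\[
M(\sigma_{t-1})>n^3,\qquad Y\text{ is critical at }\sigma_t,\qquad\Pi_t(X_{B_t})>en^32^{-|B_t|}
\]
have probabilities at most $3n^{-3}$, $2\beta+n^{-15}$ and $3n^{-3}$. Exclude these intersections for $t\le T$. Exclude also $\{R>T\}$ and the event defining $\delta$. On what remains, some round $t$ takes $Y$ from light to heavy, and its likelihood ratio satisfies
\[
L_t:=\frac{\Pi_t(X_{B_t})}{p(X_{B_t}\mid\sigma_{t-1})}=2^{|B_t|}\,\Pi_t(X_{B_t})\,\frac{M(\sigma_{t-1})}{M(\sigma_t)}\le en^6\theta.
\]

\emph{Step 3 (other rounds cannot compensate).} Put $L_t=1$ for $t>R$. Then $q(X)/p(X)=\prod_tL_t$, and each $L_t$ has conditional mean at most one given the past. By Markov's inequality, except with probability $2n^{-2}$, both $\prod_{u<t}L_u$ and $\prod_{u>t}L_u$ are at most $n^3$ for every $t\le n$. Outside all excluded events, $q(X)/p(X)\le en^{12}\theta\le1/n$. Thus the set $\{x:q(x)\le p(x)/n\}$ has $p$-mass at least $\Pr_p(R\le T)-2T\beta-\delta-9n^{-2}$. Its $q$-mass is at most $1/n$. \qed

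\section{Proofs of Lemma~\ref{lem:spread} and Theorem~\ref{thm:sep}(b),(c)}\label{app:spread}

The binary entropy of $0.02$ is below $0.142$ bits. Hence $\binom bw\le2^{0.071n}$ and $K_w\ge2^{0.4n}$, which gives the first claim of the lemma. Put
\[
\lambda_w=K_w2^{-b}\tbinom bw,\qquad r_w=\tbinom bw\big/\tbinom nw.
\]
Then $(1-2^{-0.4n})h_w\le\lambda_w\le h_w\le1/(\kappa W)\le2/\sqrt n$. Also $r_{w+1}/r_w=(b-w)/(n-w)\in[0.49,0.5]$ for $0\le w<W$. Suppose that a centre of layer $w$ is at distance $d$ from $x_S$ on $S$, where $|S|=s$. Its contribution under $p_0$ is
\begin{equation}\label{eq:contrib}
c_y=\frac{2^s}{WK_w}\cdot\frac{\binom{n-s}{w-d}}{\binom nw}=\frac{2^{s-b}\,r_w}{W\lambda_w}\binom{n-s}{w-d}.
\end{equation}
If $s\ge0.6n$ and $c_y>0$, then $c_y\ge\kappa\,2^{0.1n}\,0.49^{0.01n}\ge2^{0.08n}$.

Now fix $S$ with $s<0.6n$. Couple the layers by ordering the coordinates at random and letting layer $w$ flip the first $w$ of them. Let $m_w$ count these flips outside $S$, and let $G_w$ be \eqref{eq:contrib} with $w-d=m_w$. Then $\Gamma_s$ has the law of $G_w$ at an independent uniform $w$.

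For $w<W$, the factor in front of the binomial coefficient is multiplied by at least $0.48$ when $w$ increases by one. Given the past, the new flip falls outside $S$ with probability at least $0.39$. In that case the binomial coefficient is multiplied by $(n-s-m_w)/(m_w+1)\ge39$, and otherwise it is unchanged. Therefore
\[
\E\big[(G_w/G_{w+1})^{1/4}\mid\text{past}\big]\le0.48^{-1/4}\big(0.61+0.39\cdot39^{-1/4}\big)<0.93.
\]
By Markov's inequality, $j$ steps after its first visit to $[\gamma,\gamma n^{40}]$, the sequence lies in that interval with probability at most $\min\{1,n^{10}\,0.93^j\}$. The expected number of visits is thus $O(\ln n)$. Dividing by $W$ proves the lemma.

\emph{Part (b).} The target $p_{4^{-n}}$ is a codebook mixture with one extra index. That index has uniform noise and constant contribution $4^{-n}$, and the other contributions are scaled by $1-4^{-n}$. Lemma~\ref{lem:spread} gives $\delta=4^{-n}$ and $\beta\le C\ln n/(\kappa n)$. Apply Lemma~\ref{lem:det}.

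\emph{Part (c).} The bound on $L_F$ is part (a). We have $1-\TV(p,q)\ge\frac12e^{-\KL(p\|q)}$ \citep{bh1979}. So by (b), $\KL(p\|q)\le\varepsilon$ implies $\Pr_p(R>T)\ge e^{-\varepsilon}/4$ at $T=\lfloor ce^{-\varepsilon}\kappa n/\ln n\rfloor$. This bounds $D_\varepsilon$. If $H\le\varepsilon$, then schedules with divergence at most $2\varepsilon$ have total weight at least $\frac12$. Each of them has length $\Omega_\varepsilon(n/\log n)$ by the same argument. \qed

\section{Proof of Theorem~\ref{thm:sep}(a)}\label{app:two}

We start with tools for a general codebook mixture. Fix an index $y$, its centre, and a string $x$. Let $S$ be a random $b$-set, independent of the other centres, and suppose that $c_y(S,x_S)$ has the same positive value $c_y$ for all possible $S$. Give each $y'\ne y$ a radius. Call $y'$ a \emph{rival on $S$} if $z_{y'}$ is within that radius of $x$ on $S$. The probability $u_{y'}$ of this event does not depend on $S$. Put $\omega=\prod_{y'\ne y}(1-u_{y'})$.

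\begin{lemma}[domination]\label{lem:dom}
Suppose that (i) for an independent copy $S'$ of $S$, the expected number of indices that are rivals on both sets is at most $n^{-10}$; and (ii) for each $S$, the non-rivals $y'\ne y$ have expected total contribution at most $n^{-10}c_y$ at $(S,x_S)$. Then, except with probability $2n^{-6}$ over the other centres,
\[
\Pr\nolimits_S\big(\text{the posterior of $y$ at $(S,x_S)$ is at least }1-n^{-2}\big)\ge\omega-2n^{-2}.
\]
\end{lemma}
\begin{proof}
The variable $\hat\omega=\Pr_S(\text{no rival})$ has mean $\omega$. Given $S$ and $S'$, let $v_{y'}$ be the probability that $y'$ is a rival on both. Then
\[
\E_z\hat\omega^2=\E_{S,S'}\prod_{y'}(1-2u_{y'}+v_{y'})\le\omega^2+\E_{S,S'}\sum_{y'}v_{y'},
\]
because each factor lies in $[0,1]$ and is at most $(1-u_{y'})^2+v_{y'}$. By (i) and Chebyshev's inequality, $\hat\omega\ge\omega-n^{-2}$ except with probability $n^{-6}$.

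By (ii), the non-rivals contribute more than $n^{-2}c_y$ with joint probability at most $n^{-8}$. So, except with probability $n^{-6}$, this happens for a set of $S$ of probability at most $n^{-2}$. If it does not happen and there is no rival, the posterior of $y$ is at least $1-n^{-2}$.
\end{proof}

We also use three elementary facts.

\emph{(C1) The first round.} Each initial marginal is $\frac12$ plus a sum of independent centred terms bounded by $a_y$. By Chebyshev's inequality, all of them are within $n^{-2}$ of $\frac12$, except with probability $n^5\max_ya_y$. A first block of size $b\le n/2$ then takes each value with probability at least $(1-1/n)2^{-b}$.

\emph{(C2) The second round.} Suppose that $y$ has posterior at least $1-n^{-2}$ at $\sigma$, and that its conditional law $P_y(\cdot\mid\sigma)$ on the remaining coordinates is a product. Each oracle marginal is then at least $1-n^{-2}$ times that of $y$. So a final round outputs $v$ with probability at least $(1-1/n)P_y(v\mid\sigma)$.

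\emph{(C3) The target mass.} Given $Y$, $z_Y$ and $\xi$, the other indices have expected total contribution at most one at the full state $([n],X)$. If $Y$ is heavy there, Markov's inequality gives $p(X)\le(1+1/n)a_YN_Y(\xi)$ except with probability $n^{-19}$.

We now prove the theorem. Fix $y$ in layer $w$, its centre, and a noise vector $\xi$ of weight $w$. Put $x=z_y\oplus\xi$. A uniform half contains $\supp\xi$ with probability $r_w$. Let $S$ be uniform among the halves that do.

\emph{Step 1 (rivals).} Put $\Delta=\lceil20\log_2n\rceil$. Give the centres of layer $i$ the radius $i$ if $i\le w+\Delta$, and the radius $i-\lceil(i-w)/(2\log_2n)\rceil$ otherwise. The uniform index is never a rival. For $1\le j\le W$ we have $\binom b{j-1}/\binom bj\le3\kappa$. Hence, for $m\ge0$,
\begin{equation}\label{eq:ball}
\E_z\#\{y'\ne y\text{ in layer }i\text{ within distance }i-m\text{ of $x$ on }S\}\le(1+4\kappa)\lambda_i(3\kappa)^m.
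\end{equation}
Put $\Lambda_w=\sum_{i\le w}h_i$. The layers $i\le w$ contain at most $(1+4\kappa)\Lambda_w$ rivals in expectation. The layers $i>w$ contain at most
\[
\frac4{\sqrt n}\Big(\Delta+\sum_{j\ge1}(3\kappa)^{j/(2\log_2n)}\Big)=O\Big(\frac{\ln n}{\sqrt n}\Big)=O(\kappa).
\]
Every $u_{y'}$ is exponentially small, so $-\ln\omega\le(1+5\kappa)\Lambda_w+C\kappa$. Comparison with an integral gives $\Lambda_w\le h_w+\ln\frac{W'}{W'-w}\le\ln(W\lambda_w)+C\kappa$. Since $W\lambda_w\le1/\kappa$, we obtain
\begin{equation}\label{eq:omega}
-\ln(W\lambda_w\omega)\le5\kappa\Lambda_w+C\kappa,\qquad\omega\ge1/n.
\end{equation}

\emph{Step 2 (hypothesis (i)).} The size of $S'\setminus S$ is hypergeometric with mean $(b-w)b/(n-w)\ge0.24n$. By Hoeffding's inequality it is at least $0.2n$, except with probability $e^{-cn}$. On the exceptional event we use that the expected number of rivals on $S$ is $O(\ln n)$. A rival on both sets disagrees with $x$ in at most $2W\le0.02n$ places of $S\cup S'$. If $|S'\setminus S|\ge0.2n$, this has probability at most $2^{0.142n-b-0.2n}$. There are at most $n2^b$ centres, so the expectation in (i) is exponentially small.

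\emph{Step 3 (hypothesis (ii)).} Non-rivals in layers $i\le w+\Delta$ contribute zero. A contributing non-rival in a later layer is at distance $i-m$ with $0\le m<(i-w)/(2\log_2n)$, so $\binom bm\le2^{(i-w)/2}$. By \eqref{eq:contrib}, its contribution is at most $(\lambda_w/\lambda_i)2^{-(i-w)/2}c_y$. By \eqref{eq:ball}, the expected total is at most
\[
2\lambda_wc_y\sum_{j>\Delta}2^{-j/2}\le5\lambda_wn^{-10}c_y.
\]
The uniform index contributes $4^{-n}$, which is exponentially smaller than $c_y\ge\frac12\kappa\,0.49^W$. So (ii) holds.

\emph{Step 4 (the output law).} Given $y$ and $(S,x_S)$, all $w$ flips have been seen, so the rest of the string equals $x_{S^c}$ with certainty. Let $Q$ be the output law of random halving. Outside the exceptional events, Lemma~\ref{lem:dom}, (C1) and (C2) give
\[
Q(x)\ge(1-4/n)\,r_w2^{-b}\omega=(1-4/n)\,\frac{W\lambda_w\omega}{WK_w\binom nw}.
\]
Combine this with (C3) and \eqref{eq:omega}, and let $w$ now denote the layer of $Y$. Except with probability $O(n^{-6})$ over the centres, $Y$ and $\xi$,
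\[
\ln\frac{p(X)}{Q(X)}\le5\kappa\Lambda_w+C\kappa.
\]
Hence, with probability $1-o(1)$ over the centres, the exception has conditional probability at most $n^{-3}$.

Every string has target mass at least $8^{-n}$. So every conditional marginal is at least $8^{-n}$, and $\ln(p/Q)\le3n^2$ everywhere. Finally,
\[
\frac1W\sum_{w\le W}\Lambda_w=\frac1W\sum_{i\le W}\frac{W-i+1}{W'-i}\le1.
\]
Therefore $F\le5\kappa+C\kappa+3/n=O(\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

In this appendix, contributions are those of $p_0$. Lemma~\ref{lem:spread} gives $\beta\le C\ln n/(\kappa n)$. Put
\[
s^*=\lceil0.6n\rceil,\qquad\alpha=1-\frac1{20\ln n},\qquad\gamma_0=\frac1{200\ln n}.
\]
The potential is $\Phi(\sigma)=\sum_y\phi(c_y(\sigma))$, where $\phi(t)=\min\{1,t^\alpha\}\one\{t\ge\theta\}$. The \emph{bias} of a bit $X_i$ is $\E(2X_i-1)$. For $i\notin S$, let $\rho_{y,i}$ be its bias given $Y=y$ and $\sigma$. Terms with $c_y(\sigma)=0$ remain zero and are ignored.

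\emph{Step 1 (small potential gives small biases).} The variables $\one\{y\text{ light}\}c_y(\sigma)\rho_{y,i}$ are independent and bounded by $\theta$. They are centred, because flipping $z_{y,i}$ reverses their sign. By (A1) their total variance is at most $\theta$. By Bernstein's inequality their sum exceeds $n^{-7}$ in absolute value with probability at most $2e^{-n^6/3}$. We may assume that this happens for no pair $(\sigma,i)$.

The oracle's bias under $p_\eta$ is
\[
\frac{(1-\eta)\sum_yc_y(\sigma)\rho_{y,i}}{\eta+(1-\eta)M(\sigma)}.
\]
If $\Phi(\sigma)\le\eta\gamma_0/4$, then every contribution is below one, and those that are not light sum to at most $\Phi(\sigma)$. All oracle biases are then at most $n^{-7}/\eta+\gamma_0/4\le\gamma_0/2$ in absolute value.

\emph{Step 2 (small biases do not amplify a contribution).} Revealing bit $i$ multiplies $c_y$ by $1+\rho(2X_i-1)$, where $\rho=\rho_{y,i}$. While fewer than $s^*$ bits are revealed, at most $0.01n$ flips remain among at least $0.4n$ positions, so $|\rho|\ge\frac12$. If the bit is drawn with bias $\gamma$, where $|\gamma|\le\gamma_0$, then
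\[
\E\big(1+\rho(2X_i-1)\big)^\alpha\le\frac{(1+\rho)^\alpha+(1-\rho)^\alpha}2+|\gamma|\le1-\frac{\alpha(1-\alpha)}8+\gamma_0\le1.
\]
The middle inequality holds because $\binom\alpha{2j}<0$ for every $j\ge1$. Now let $|S|+|B|\le s^*$, and let $\Pi$ be a product law on $B$ with all biases in $[-\gamma_0,\gamma_0]$. Revealing the block one bit at a time gives
\begin{equation}\label{eq:super}
\E_\Pi\,c_y(\sigma X_B)^\alpha\le c_y(\sigma)^\alpha.
\end{equation}

\emph{Step 3 (inflow from light indices).} For such $\sigma$ and $B$, and a grid law $\Pi'$ with biases in $[-\gamma_0,\gamma_0]$, put
\[
Z_y=\one\{y\text{ light at }\sigma\}\,\E_{\Pi'}\phi(c_y(\sigma X_B)).
\]
These variables are independent, and \eqref{eq:super} gives $Z_y\le\theta^\alpha=e\theta$. The ratio $\phi(t)/t$ vanishes below $\theta$, is at most $e$ on $[\theta,1/\theta]$, and is at most $\theta$ above $1/\theta$. So (A1) gives $\sum_y\E_zZ_y\le e\beta+\theta$. By (A2), we may assume that $\sum_yZ_y\le C\ln n/(\kappa n)$ for all these triples. None of our assumptions on the centres involves $\eta$.

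Suppose now that $\Phi(\sigma)\le\eta\gamma_0/4$ and $|S|+|B|\le s^*$, and let $\Pi$ be the oracle's product law. By Step~1, both $\Pi$ and its grid law have biases in $[-\gamma_0,\gamma_0]$. Apply \eqref{eq:super} to the indices that are not light, for which $\phi(c_y)=c_y^\alpha$. Apply $\Pi\le e\Pi'$ to the light ones. This gives
\begin{equation}\label{eq:drift}
\E_\Pi\Phi(\sigma X_B)\le\Phi(\sigma)+C\ln n/(\kappa n).
\end{equation}

\emph{Step 4 (stopping).} Fix the seed and observe the run until exactly $s^*$ bits are revealed. From the block that crosses $s^*$, observe only the lowest-indexed coordinates needed. Stop earlier if $\Phi$ exceeds $\eta\gamma_0/4$ at the end of a round, or if $T$ rounds have passed. Initially $\Phi=0$. By \eqref{eq:drift} and Markov's inequality, the stopped potential exceeds $\eta\gamma_0/4$ with probability at most $CT(\ln n)^2/(\eta\kappa n)$.

If the output lies in $V$, some index has positive contribution at every state along it. By Lemma~\ref{lem:spread}, that index is heavy once $s^*$ bits are revealed, and then $\Phi\ge1$. So an output in $V$ with $\tau\le T$ forces the stopped potential above $\eta\gamma_0/4$. Averaging over the seed proves the bound on $Q(V)$.

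For $\eta=\frac12$, data processing gives $\varepsilon\ge\frac12\ln(1/Q(V))-\ln2$, so $Q(V)\ge e^{-2\varepsilon}/4$. Then $\Pr(\tau>T)\ge e^{-2\varepsilon}/8$ at $T=\lfloor ce^{-2\varepsilon}\kappa n/(\ln n)^2\rfloor$. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

Constants here depend on $\nu$. Put $K=2^k$ and $\vartheta=\nu/(1-\nu)<1$.

\emph{Part (b).} We have $\Gamma_s=2^{s-k}(1-\nu)^s\vartheta^d$ with $d\sim\mathrm{Bin}(s,\nu)$. For $s<k/2$ this is below $\theta$. For $s\ge k/2$, it is critical for $O(\ln n)$ values of $d$, each of probability $O(k^{-1/2})$. Hence $\beta\le C(\ln n)^4/n^{1/4}$. Since $\nu<\frac12$ and $k=o(n)$, Hoeffding's inequality gives $\delta\le e^{-cn}$. Apply Lemma~\ref{lem:det}.

\emph{Part (a), Step 1 (winning distances).} Let $\psi$ and $\Psi$ be the mass function and the distribution function of $\mathrm{Bin}(b,\frac12)$. Put
\[
\Delta=\lceil12\ln n/\ln(1/\vartheta)\rceil,\qquad d_0=\lfloor b/2-\sqrt{kb}\rfloor-\Delta,
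\]
and let $d_1$ be the largest $d$ with $K\Psi(d+\Delta)\le n$. Hoeffding's inequality gives $K\Psi(d_0+\Delta)\le e^{-k}$, so $d_0\le d_1<b/2$. For $j\ge d_0$ we have $\psi(j+1)\le(1+\zeta)\psi(j)$, where $\zeta=O(\sqrt{k/b})=O((\ln n)^{-2})$.

Put $\omega_d=(1-\Psi(d+\Delta))^{K-1}$. By the mean value theorem,
\[
K\psi(d+\Delta+1)\,\omega_d\ge(1-\Psi(d+\Delta))^K-(1-\Psi(d+\Delta+1))^K.
\]
The right side telescopes, so
\begin{equation}\label{eq:win}
\sum_{d=d_0}^{d_1}K\psi(d)\,\omega_d\ge(1+\zeta)^{-\Delta-1}(1-e^{-k}-e^{-n})=1-O(1/\ln n).
\end{equation}

\emph{Step 2 (domination).} Fix $y$, its centre, and a noise vector $\xi$ whose weight is within $\sqrt n\ln n$ of $\nu n$. The other noise vectors have total probability at most $2e^{-2(\ln n)^2}$. Put $x=z_y\oplus\xi$. For $d\in[d_0,d_1]$, let $S$ be uniform among the $b$-sets that contain exactly $d$ flips. Give all other centres the radius $d+\Delta$. Then $\omega=\omega_d$ in Lemma~\ref{lem:dom}.

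A given $j$-set lies in $S'$ with probability at most $(Cb/n)^j$. Hence $\Pr(|S\cap S'|\ge j)\le(Cb^2/n)^j$, which is below $n^{-12}$ at $j=\lceil\ln n\rceil$. On that event we use that the expected number of rivals on $S$ is at most $n$. If $|S\cap S'|=j\le\ln n$, conditioning on a centre's bits in $S\cap S'$ shows that it is a rival on both sets with probability at most $2^j\Psi(d+\Delta)^2\le n^3/K^2$. So (i) holds.

Relative to $c_y$, the non-rivals have expected total contribution at most
\[
\sum_{j\ge1}K\psi(d+\Delta+j)\,\vartheta^{\Delta+j}\le n\vartheta^\Delta\sum_{j\ge1}\big((1+\zeta)\vartheta\big)^j\le n^{-10}.
\]
So (ii) holds. The conclusion of Lemma~\ref{lem:dom} therefore holds for all $d$ at once, except with probability $O(n^{-5})$.

\emph{Step 3 (the output law).} Draw the elements of a uniform $b$-set one at a time. At each draw, the fraction of flips among the remaining positions is $\nu+O(\ln n/\sqrt n)$. So the set contains exactly $d$ flips with probability at least
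\[
\big(1-C\ln n/\sqrt n\big)^b\,\tbinom bd\nu^d(1-\nu)^{b-d}.
\]
The first factor is $1-O(1/\ln n)$. Given $y$, the remaining bits are independent, and they equal $x_{S^c}$ with probability $N_y(\xi)/(\nu^d(1-\nu)^{b-d})$. By (C1), (C2) and Step~2,
\[
\frac{Q(x)}{N_y(\xi)/K}\ge\Big(1-\frac C{\ln n}\Big)\sum_{d=d_0}^{d_1}K\psi(d)\,(\omega_d-2n^{-2})_+\ge1-O(1/\ln n).
\]
The last step uses \eqref{eq:win} and $\sum_{d\le d_1}K\psi(d)\le n$.

With (C3), this gives $\ln(p(X)/Q(X))\le C/\ln n$ except with joint probability $O(n^{-5})$. With probability $1-o(1)$ over the centres, the exception has conditional probability at most $n^{-2}$. Since $Q\ge\nu^n$ everywhere, it adds $O(1/n)$ to $F$. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\emph{Part (a), Step 1 (the exact oracle).} Let $P$ be the joint law of a uniform order and an independent target sample. Let $\mathcal E$ be the event that the mark lies in the first block. This event has probability $1/m$ given the order, and also given $(J,X)$. So $P^*=P(\cdot\mid\mathcal E)$ has a uniform order and output marginal $p$, and $P^*\le mP$.

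On the first block, the evaluations of polynomials of degree less than $b-1$ form a hyperplane of $\Fq^b$. The hyperplane contains no nonzero vector supported on a single position. Hence $\mathcal E$ occurs exactly when the first symbols lie off it. Under $P^*$ they are uniform off the hyperplane, and the second symbols are independent and uniform. With the exact oracle, the first round is uniform on $\Sigma^b$. Conditioned on being off the hyperplane, which has probability $1-1/|\Fq|$, it therefore agrees with $P^*$.

The second round is a singleton and is exact. After it, $J$ is the only position whose deletion leaves a polynomial of degree less than $b-1$. Deleting the new position leaves the first block, which is off the hyperplane. If another $j\ne J$ in the first block worked, its polynomial would agree with $f$ at $b-1$ points and differ from it at $\alpha_J$, which is impossible. So the state determines $J$ and $f$.

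The third round is then exact, because the first symbols are determined and any $k(J)$ values of $g$ are independent and uniform. The fourth round is deterministic. Thus $P^*$ is the law of the exact-oracle run conditioned on its first block being off the hyperplane.

\emph{Step 2 (a learned head).} Let $\hat P$ be the joint law of order and output under $\hat h$. Let $\sigma^{(i)}$ be the state at the start of the round that commits $i$. Under $P^*$, given the order and $\sigma^{(i)}$, the symbol $X_i$ has law $p(X_i=\cdot\mid\sigma^{(i)})$. In the first round this holds because one coordinate of a uniform point off the hyperplane is uniform, as $b\ge2$. Hence
\[
\KL(P^*\|\hat P)=-\ln(1-1/|\Fq|)+\E_{P^*}\sum_i\KL\big(p(X_i=\cdot\mid\sigma^{(i)})\,\big\|\,\hat h_i(\sigma^{(i)})\big).
\]
Enlarge the sum to all prefixes of the order and all positions outside each prefix. The enlarged sum is nonnegative and has $P$-expectation at most $n^2A(\hat h)$. Now use $P^*\le mP$ and data processing.

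\emph{Part (b), Step 1 (a block straddles $k(J)$).} Follow the decoder along $X\sim p$, listing each block in index order. Define a \emph{null run} by feeding the decoder the unaltered first symbols $f(\alpha_i)$ and independent uniform second symbols. This run is independent of $J$. The first $k(J)$ adaptively chosen values of $g$ are independent and uniform. So the two runs can be coupled to agree on their first $k(J)$ symbols, unless $J$ is among the first $3b$ positions of the null run. That exception has probability $3/m$.

The variable $k(J)$ is uniform on $b$ values. So, with probability at least $1-T/b$, none of the first $T$ rounds of the null run ends after exactly $k(J)$ positions. Say that a run \emph{straddles} if its positions number $k(J)$ and $k(J)+1$ lie in one block. The true run straddles with probability at least $\Pr_p(R\le T)-3/m-T/b$.

\emph{Step 2 (straddling is costly).} We multiply affinities along the run, as \citet[App.~A.1]{li2026a} do. Let $p_j$ be the law of $X$ given $J=j$, and condition on the start of a straddling round. Under $p_j$, consider the block's second symbols up to number $k(j)+1$. They have the form $(u,v,\varphi_u(v))$, where the vector $u$ and the symbol $v$ are independent and uniform, and each $\varphi_u$ is a bijection of $\Fq$. Under the decoder these three parts are independent, with some laws $\Pi_1,\Pi_2,\Pi_3$. Marginalizing can only increase the affinity $\sum\sqrt{p_j\Pi}$. So the affinity of this round is at most
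\[
\sum_u\sqrt{p_j(u)\Pi_1(u)}\ \sum_v\sqrt{|\Fq|^{-1}\,\Pi_2(v)\,\Pi_3(\varphi_u(v))}\le|\Fq|^{-1/2}\le n^{-2},
\]
by Cauchy--Schwarz. Every other round has affinity at most one.

Whether a round straddles is known at its start. Hence the square root of the running likelihood ratio $q/p_j$, multiplied by $n^2$ from the straddling round onward, is a supermartingale under $p_j$. This gives
\[
\E_{p_j}\big[\sqrt{q(X)/p_j(X)}\ \one\{\text{straddle}\}\big]\le n^{-2}.
\]
So straddling together with $q(X)>n^{-2}p_J(X)$ has probability at most $1/n$. Since $p\ge p_j/n$, the set $\{x:q(x)\le p(x)/n\}$ has $p$-mass at least $\Pr_p(R\le T)-3/m-mT/n-1/n$. Its $q$-mass is at most $1/n$. \qed

\end{document}
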